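# A SHORT PROOF OF CONSISTENCY FOR THE SEQUENTIAL ESTIMATOR OF MULTIVARIATE TAILS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nguyen and Samorodnitsky choose the number of extremes in the rank estimator of a tail measure by testing each marginal sample sequentially for exponentiality. Their proof of consistency assumes second order regular variation and rests on a Brownian limit theorem for the stopping time. We give a short proof that uses the law of large numbers and the Chernoff bound instead. We also show that, for i.i.d. data with marginal and joint regular variation, the second order assumption can be dropped whenever the sequences $\lambda_n$ that set the critical values tend to infinity and are $o(n)$.

*Mathematics Subject Classification.* Primary 62G32, 60G70.

*Key words and phrases.* extremes, tail measure, ranks, threshold selection, sequential testing, consistency.

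## 1. Introduction

Large losses on related assets often arrive together, and the tail measure describes how they do so. To estimate it one has to decide how many observations count as extreme. If that number is read off the data, the usual consistency theorems, in which it is fixed in advance, no longer apply.

The estimator based on ranks is well understood for a nonrandom number $k$ of extremes; see e.g. Einmahl et al. (2001), de Haan and Ferreira (2006), Resnick (2007). Rules for choosing $k$ include those of Stărică (1999) and Wan and Davis (2019). Nguyen and Samorodnitsky (2013) increase $k$ until a test of exponentiality rejects in some coordinate, and their main theorem says that the resulting estimator is consistent. Their proof, the only one we know of, takes from Nguyen and Samorodnitsky (2012) the convergence of each rescaled stopping time to a Brownian hitting time, and then performs a random time change in a Skorohod space.

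We prove the theorem without any knowledge of the limit law of the stopping time. Three observations suffice. The test cannot reject early, for an algebraic reason. Unless the tail is exactly Pareto, the test rejects within any fixed fraction of the sample, by the law of large numbers. Between these two bounds, the error probabilities of the estimator are summable in $k$.

The closest earlier argument is that of Bhattacharya et al. (2020), for the univariate Hill estimator with a minimum distance choice of $k$. They also show that the selected $k$ is large and $o(n)$, sum Chernoff bounds over $k$, and treat exactly Pareto tails separately. Their hardest step is to control a criterion for many values of $k$ at once. A rule that stops at the first rejection has no such step, because one rejecting $k$ bounds it from above.

The paper proceeds as follows. Section 2 collects the facts about regular variation that we use, and Section 3 recalls the rank estimator. Section 4 describes the stopping rule and states the theorem. Section 5 compares the two proofs. The proof itself is in the Appendix.

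## 2. Regular variation: Background

Let $Z=(Z^{(1)},\dots,Z^{(d)})$ have nonnegative components with distribution functions $F_1,\dots,F_d$, and put $\mathbb E=[0,\infty]^d\setminus\{0\}$. *Marginal and joint regular variation* mean that, for some functions $b_j(t)\to\infty$ and constants $c_j,\alpha_j>0$,

$$
tP\big(Z^{(j)}>b_j(t)x\big)\to c_jx^{-\alpha_j},\qquad x>0,\ j=1,\dots,d, \tag{2.1}
$$

and

$$
tP\Big(\big(Z^{(j)}/b_j(t)\big)_{j\le d}\in\cdot\Big)\to\nu\quad\text{vaguely on }\mathbb E \tag{2.2}
$$

as $t\to\infty$. Here $\nu$ is a nonzero Radon measure giving no mass to points with an infinite coordinate.

Let $u_j=(1/(1-F_j))^{\leftarrow}$ be the left continuous inverse, and set $Y^{(j)}=u_j^{\leftarrow}(Z^{(j)})$, a nondecreasing function of $Z^{(j)}$. The standard form of (2.1) and (2.2), see Section 6.5 of Resnick (2007), is

$$
tP(Y/t\in\cdot)\to\nu_*\ \text{ vaguely on }\mathbb E,\qquad tP(Y^{(j)}>tx)\to 1/x,\quad x>0. \tag{2.3}
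$$

This defines the tail measure $\nu_*$ that is to be estimated. It has no mass at infinite points, and $\nu_*(c\,\cdot)=c^{-1}\nu_*(\cdot)$ for $c>0$.

For $x\in(0,\infty)^d$ write

$$
A_x=\{y\in\mathbb E:\ y_j>x_j\text{ for some }j\}.
$$

This set is relatively compact. Its boundary lies in $A_{cx}\setminus A_x$ for every $c<1$, and so is $\nu_*$-null by scaling. Hence

$$
tP(Y/t\in A_x)\to\nu_*(A_x)\in(0,\infty). \tag{2.4}
$$

We use the usual criterion for convergence of random Radon measures $\mu_n$ on $\mathbb E$ in the vague topology:

$$
\mu_n(A_x)\xrightarrow{P}\nu_*(A_x)\ \text{ for all }x\in(0,\infty)^d\quad\text{implies}\quad\mu_n\Rightarrow\nu_*. \tag{2.5}
$$

For nonrandom measures this is the familiar fact that the sets $A_x$ determine vague convergence; see Lemma 6.1 of Resnick (2007). For random measures, every subsequence has a further subsequence along which the convergence holds almost surely for all rational $x$. Monotonicity and scaling extend it to all $x$.

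Finally, let $F$ be a marginal distribution, with inverse $u$ and index $\alpha$. We call $F$ *eventually Pareto* if $u(t)=at^{\gamma}$ for some $a,\gamma>0$ and all large $t$; necessarily $\gamma=1/\alpha$. *Second order regular variation* with exponent $\rho<0$ means that, for some function $G$ regularly varying with exponent $\rho$,

$$
\lim_{r\to\infty}\frac{u(rx)/u(r)-x^{1/\alpha}}{G(r)}=x^{1/\alpha}\,\frac{x^\rho-1}{\rho},\qquad x>0. \tag{2.6}
$$

An eventually Pareto distribution does not satisfy (2.6): the numerator on the left vanishes for large $r$, while the right side is nonzero for $x\ne1$.

## 3. The rank estimator of the tail measure

Let $Z_1,\dots,Z_n$ be independent copies of $Z$, and let $r_i^{(j)}$ be the rank of $Z_i^{(j)}$, counted from the top. We do not assume continuous marginals, and we allow any definition of ranks for which

$$
\#\{l\le n: Z_l^{(j)}>Z_i^{(j)}\}\ \le\ r_i^{(j)}\ \le\ \#\{l\le n: Z_l^{(j)}\ge Z_i^{(j)}\}. \tag{3.1}
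$$

With $\epsilon_y$ the point mass at $y$ and $k/0=\infty$, the estimator based on $k$ extremes is

$$
\nu_{k,n}=\frac1k\sum_{i=1}^n\epsilon_{(k/r_i^{(j)},\ j=1,\dots,d)}.
$$

It is consistent for nonrandom $k\to\infty$ with $k/n\to0$; see pp. 311–312 of Resnick (2007). Exponential deviation bounds were obtained by Goix et al. (2015). We need only a crude bound of that kind. We derive it in the Appendix by the customary comparison of ranks with nonrandom thresholds.

## 4. The sequential choice of $k$

Let $X_{1,n}\le\dots\le X_{n,n}$ be the order statistics of one marginal sample. For a given $k$, put $L_i=\log(X_{n-i,n}/X_{n-k,n})$, $0\le i<k$. The moment statistic of Dahiya and Gurland (1972) for testing the exponentiality of these numbers is

$$
Q_{k,n}=\frac{\sqrt k}{2}\,(R_{k,n}-2),\qquad R_{k,n}=\frac{\frac1k\sum_{i<k}L_i^2}{\big(\frac1k\sum_{i<k}L_i\big)^2}. \tag{4.1}
$$

When computed from $k$ i.i.d. exponential variables, it converges in law to $N(0,1)$ as $k\to\infty$, by the central limit theorem and the delta method.

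Given constants $\omega_j>0$ and positive sequences $(\lambda_n^{(j)})$, and using the $j$th marginal sample in (4.1), define

$$
N_n^{(j)}=\inf\Big\{1\le k\le n:\ \sqrt k\,|Q_{k,n}|\ge\omega_j\sqrt{\lambda_n^{(j)}}\Big\},\qquad N_n=\min_{1\le j\le d}N_n^{(j)}. \tag{4.2}
$$

Values of $k$ for which (4.1) is undefined are skipped, and $\inf\emptyset=n$.

**Theorem 1.** *Assume (2.1) and (2.2), and let $\omega_j>0$ and $\lambda_n^{(j)}\to\infty$ for every $j$. Suppose that, for at least one $j$, either*

*(i) $F_j$ is not eventually Pareto and $\lambda_n^{(j)}=o(n^2)$, or*

*(ii) $\lambda_n^{(j)}=o(n)$.*

*Then $\nu_{N_n,n}\Rightarrow\nu_*$ in the vague topology.*

*Proof.* The proof is given in Appendix A. ∎

Theorem 1 of Nguyen and Samorodnitsky (2013) is the following special case.

**Corollary 2.** *Assume (2.1) and (2.2). For every $j$, let $F_j$ satisfy (2.6) with exponent $\rho_j<0$, let $\omega_j>0$, and let $\lambda_n^{(j)}$ increase to infinity with $\lambda_n^{(j)}=o\big(n^{2|\rho_j|/(1+2|\rho_j|)}\big)$. Then $\nu_{N_n,n}\Rightarrow\nu_*$ in the vague topology.*

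*Proof.* Condition (2.6) rules out eventually Pareto marginals, so (i) holds. ∎

## 5. Comparing the two proofs

The earlier proof has four components:

- the limit theorem $N_n^{(j)}/\lambda_n^{(j)}\Rightarrow\tau_{\omega_j}$, where $\tau_\omega$ is the exit time of Brownian motion from $(-\omega,\omega)$;
- convergence of a process of intermediate order statistics in a Skorohod space;
- a random time change in that process;
- Resnick's passage from order statistics to ranks.

Below, the first is replaced by Steps 1 and 2, and the other three by the binomial count in Step 3. Case (i), and hence Corollary 2, needs no central limit theorem. The last paragraph of Step 2 serves only to add exactly Pareto tails. Unlike the limit theorem, our argument does not identify the order of magnitude of $N_n$.

Step 2 relies on the known fact that a residual coefficient of variation identically equal to 1 characterizes the exponential law. See Gupta (1987) and Gupta and Kirmani (2000), Nair et al. (2013) for the quantile formulation, and del Castillo et al. (2014) for its use on tails. We include its short proof, in a form that allows atoms.

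Nguyen and Samorodnitsky (2013) ask how the estimator behaves when the second order assumption, or their growth condition on $\lambda_n^{(j)}$, fails. Theorem 1 shows that consistency persists under (i) or (ii). In particular, their recommended choice $\lambda_n^{(j)}=(\log n)^2$ is consistent under (2.1) and (2.2) alone.

## Appendix A. Proof of Theorem 1

### Step 1: $N_n$ is large

Since the $L_i$ are nonnegative,

$$
\frac1k\Big(\sum L_i\Big)^2\le\sum L_i^2\le\Big(\sum L_i\Big)^2 .
$$

Thus $1\le R_{k,n}\le k$, and so $\sqrt k\,|Q_{k,n}|=\frac k2|R_{k,n}-2|\le k^2/2$. By (4.2), for every sample,

$$
N_n\ \ge\ a_n:=\min\Big\{n,\ \min_j\big(4\omega_j^2\lambda_n^{(j)}\big)^{1/4}\Big\}\to\infty. \tag{A.1}
$$

### Step 2: $N_n/n\to0$ in probability

Fix $j$ satisfying (i) or (ii). It suffices to show that $N_n^{(j)}/n\to0$ in probability, and we drop $j$ from $u$, $F$, $\omega$ and $\lambda_n$. We may take the marginal sample to be $X_i=u(1/U_i)$, with $U_i$ i.i.d. uniform on $(0,1)$.

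Put $p_0=P(X_1>1)>0$ and $h(s)=\log u(1/s)$ for $0<s<p_0$. The function $h$ is nonincreasing, right continuous and unbounded. Also $\int_0^{p_0}h^2=E(\log^+X_1)^2<\infty$, because the tail of $F$ is regularly varying. For $0<p<p_0$ let

$$
m(p)=\frac1p\int_0^ph,\qquad v(p)=\frac1p\int_0^ph^2-m(p)^2,\qquad g(p)=m(p)-h(p)>0 .
$$

Fix $p$, and consider the test at $k=\#\{i\le n:U_i\le p\}$. The $k$ largest log-observations are the numbers $h(U_i)$ with $U_i\le p$. By the strong law of large numbers, $k/n\to p$, and the empirical mean and variance of these numbers tend to $m(p)$ and $v(p)$. The smallest $U_i$ exceeding $p$ decreases to $p$, so $\log X_{n-k,n}\to h(p)$.

Therefore the empirical mean and variance of the $L_i$ tend to $g(p)$ and $v(p)$. It follows that $R_{k,n}\to1+v(p)/g(p)^2$, and

$$
\frac{\sqrt k\,|Q_{k,n}|}{n}\ \to\ \frac p2\,\Big|\frac{v(p)}{g(p)^2}-1\Big|\qquad\text{a.s.} \tag{A.2}
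$$

Recall that $\sqrt{\lambda_n}=o(n)$. If $v(p)\ne g(p)^2$, the test thus rejects at this $k$ for all large $n$, and $\limsup N_n^{(j)}/n\le p$ a.s. If there are arbitrarily small such $p$, the step is complete.

Otherwise $v=g^2$ on some interval $(0,p_1)$. The functions $m$ and $v$ are locally absolutely continuous. Differentiating $pm=\int_0^ph$ and $p(v+m^2)=\int_0^ph^2$ gives

$$
pm'=-g,\qquad pv'=g^2-v\qquad\text{a.e.} \tag{A.3}
$$

By the second identity $v$ is constant on $(0,p_1)$, so $g$ is a constant $\gamma>0$ there. By the first, $h(p)=m(p)-\gamma=C-\gamma\log p$ on $(0,p_1)$. That is, $F$ is eventually Pareto. This completes the step under (i).

There remains case (ii) with $h(p)=C-\gamma\log p$ on $(0,p_1)$. Take $0<\delta<p_1$ and $k=\lfloor\delta n\rfloor$. With probability tending to 1, the order statistic $U_{k+1,n}$ is below $p_1$, and then $L_i=\gamma\log(U_{k+1,n}/U_{i+1,n})$. The ratios $U_{i,n}/U_{k+1,n}$, $1\le i\le k$, are distributed as an ordered sample of $k$ uniform variables. Hence $Q_{k,n}\Rightarrow N(0,1)$, by the null limit stated after (4.1). Since $\lambda_n/k\to0$,

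$$
P\big(N_n^{(j)}>\delta n\big)\le P\big(|Q_{k,n}|<\omega\sqrt{\lambda_n/k}\,\big)+o(1)\to0 .
$$

### Step 3: summing over $k$

Fix $x\in(0,\infty)^d$ and $\theta>1$. We claim that there are $\delta,c>0$ such that, for all $n$ and all integers $1\le k\le\delta n$,

$$
P\Big(\frac{\nu_{k,n}(A_x)}{\nu_*(A_x)}\notin[\theta^{-2},\theta^2]\Big)\le(4d+4)e^{-ck}. \tag{A.4}
$$

Put $t=n/k$ and $M(B)=\#\{i\le n:Y_i/t\in B\}$. This count is binomial, with mean $k\cdot tP(Y/t\in B)$. We let $B$ range over the $2d+2$ sets

$$
H_j^+=\{y:y_j>\theta x_j\},\quad H_j^-=\{y:y_j>x_j/\theta\},\quad A_{\theta x}=\bigcup_jH_j^+,\quad A_{x/\theta}=\bigcup_jH_j^- .
$$

By (2.3) and (2.4), $tP(Y/t\in B)$ has a positive limit $\ell_B$ as $t\to\infty$. These limits are, respectively,

$$
\frac1{\theta x_j},\qquad\frac\theta{x_j},\qquad\frac{\nu_*(A_x)}\theta,\qquad\theta\,\nu_*(A_x).
$$

Choose $\eta\in(0,1)$ with $(1-\eta)^{-2}<\theta$. Then choose $\delta\in(0,1)$ so that $|tP(Y/t\in B)-\ell_B|\le\eta\ell_B$ for all these sets whenever $t\ge1/\delta$. The Chernoff bound for a binomial variable $M$ states that

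$$
P(|M-EM|\ge\eta EM)\le2e^{-\eta^2EM/3}.
$$

Let $c=\eta^2(1-\eta)\min_B\ell_B/3$. For $k\le\delta n$, outside an event of probability at most $(4d+4)e^{-ck}$, we then have

$$
k\ell_B/\theta<M(B)<\theta k\ell_B\qquad\text{for all }2d+2\text{ sets }B. \tag{A.5}
$$

Suppose that (A.5) holds. In particular $M(H_j^+)<k/x_j<M(H_j^-)$ for each $j$. Since $Y^{(j)}$ is a nondecreasing function of $Z^{(j)}$, (3.1) has two consequences.

- If $Y_i/t\in H_j^+$, then every $l$ with $Z_l^{(j)}\ge Z_i^{(j)}$ has $Y_l/t\in H_j^+$. So $r_i^{(j)}\le M(H_j^+)<k/x_j$.
- If $Y_i/t\notin H_j^-$, then every $l$ with $Y_l/t\in H_j^-$ has $Z_l^{(j)}>Z_i^{(j)}$. So $r_i^{(j)}\ge M(H_j^-)>k/x_j$.

Now $k\,\nu_{k,n}(A_x)$ counts the $i$ for which $r_i^{(j)}<k/x_j$ for some $j$. Hence

$$
M(A_{\theta x})\le k\,\nu_{k,n}(A_x)\le M(A_{x/\theta}),
$$

and (A.4) follows from (A.5).

Finally, by (A.1), Step 2 and (A.4),

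$$
P\Big(\frac{\nu_{N_n,n}(A_x)}{\nu_*(A_x)}\notin[\theta^{-2},\theta^2]\Big)\le P(N_n>\delta n)+(4d+4)\sum_{k\ge a_n}e^{-ck}\to0 .
$$

As $\theta>1$ and $x$ were arbitrary, (2.5) gives $\nu_{N_n,n}\Rightarrow\nu_*$. ∎

**Remark A.1.** Step 3 proves consistency for any random integers $K_n\in\{1,\dots,n\}$ with $K_n\to\infty$ and $K_n/n\to0$ in probability. In the last display, replace $a_n$ by a fixed $a$, add $P(K_n<a)$, and let $a\to\infty$ after $n\to\infty$.

**Remark A.2.** The denominator of $R_{k,n}$ makes the test scale free and is needed for its standard normal null limit. Case (i) and Corollary 2 remain true if it is omitted. Indeed, for fixed $k$ the ratio $X_{n,n}/X_{n-k,n}$ is bounded in probability, by regular variation, so $N_n\to\infty$ in probability. The limit in (A.2) becomes $\frac p2|v+g^2-2|$. If this vanishes on $(0,p_1)$, then (A.3) gives $v=1+C/p^2$ there, and $0\le v\le2$ forces $C=0$. Thus $g=1$, and $F$ is again eventually Pareto. Remark A.1 completes the argument.

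## References

Bhattacharya, A., Chen, B., van der Hofstad, R. and Zwart, B. (2020). Consistency of the PLFit estimator for power-law data. arXiv:2002.06870.

del Castillo, J., Daoudi, J. and Lockhart, R. (2014). Methods to distinguish between polynomial and exponential tails. *Scandinavian Journal of Statistics* 41, 382–393.

Dahiya, R. C. and Gurland, J. (1972). Goodness of fit tests for the gamma and exponential distributions. *Technometrics* 14, 791–801.

Einmahl, J. H. J., de Haan, L. and Piterbarg, V. I. (2001). Nonparametric estimation of the spectral measure of an extreme value distribution. *Annals of Statistics* 29, 1401–1423.

Goix, N., Sabourin, A. and Clémençon, S. (2015). Learning the dependence structure of rare events: a non-asymptotic study. arXiv:1505.06298.

Gupta, R. C. (1987). On the monotonic properties of the residual variance and their applications in reliability. *Journal of Statistical Planning and Inference* 16, 329–335.

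Gupta, R. C. and Kirmani, S. N. U. A. (2000). Residual coefficient of variation and some characterization results. *Journal of Statistical Planning and Inference* 91, 23–31.

de Haan, L. and Ferreira, A. (2006). *Extreme Value Theory: An Introduction.* Springer, New York.

Nair, N. U., Sankaran, P. G. and Balakrishnan, N. (2013). *Quantile-Based Reliability Analysis.* Springer, New York.

Nguyen, T. and Samorodnitsky, G. (2012). Tail inference: where does the tail begin? *Extremes* 15, 437–461.

Nguyen, T. and Samorodnitsky, G. (2013). Multivariate tail estimation with application to analysis of CoVaR. *ASTIN Bulletin* 43, 245–270.

Resnick, S. I. (2007). *Heavy-Tail Phenomena: Probabilistic and Statistical Modeling.* Springer, New York.

Stărică, C. (1999). Multivariate extremes for models with constant conditional correlations. *Journal of Empirical Finance* 6, 515–553.

Wan, P. and Davis, R. A. (2019). Threshold selection for multivariate heavy-tailed data. *Extremes* 22, 131–166.
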